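# How many sparse codes are needed to identify every dictionary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillar and Sommer found $k\binom mk^2$ codes, each $k$-sparse, whose images under any $m$-column dictionary with the spark condition have a unique sparse coding. We show that $(1+o(1))m^2$ codes suffice whenever $k=o(m/\log^2m)$. They identify the dictionary even if only every $k+1$ of its columns, rather than every $2k$, are independent. For this class of dictionaries the leading constant is optimal as $k\to\infty$. We also determine the value of further independence. If every $s$ columns are independent, where $2\le k<s\le2k$ and $m\ge k^6$, the optimal number of codes has order exactly $m^2/(s-k)$. The single exception is $(k,s)=(2,4)$, where the order is $m^{3/2}$.

## I. Introduction

Sparse dictionary learning [1] models data points as $y_i=Aa_i$. The *dictionary* $A\in\mathbb R^{n\times m}$ is unknown, as are the *codes* $a_i\in\mathbb R^m$. The codes are $k$-sparse, meaning that each has at most $k<m$ nonzero entries. A learning algorithm reconstructs the data when it finds $B\in\mathbb R^{n\times m}$ and $k$-sparse $b_i$ with

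$$Aa_i=Bb_i,\qquad i=1,\dots,N.\tag{1}$$

One would like to conclude that

$$A=BPD\tag{2}$$

for a permutation matrix $P$ and an invertible diagonal matrix $D$.

Call $A$ *$s$-independent* if every $s$ of its columns are linearly independent. The usual *spark condition* is the case $s=\min(2k,m)$. Under that condition, (1) and (2) also give $b_i=PDa_i$, so the entire sparse coding is unique.

**Definition 1.** A list of $k$-sparse codes $a_1,\dots,a_N\in\mathbb R^m$ is *$s$-universal* if, for every $n$ and every $s$-independent $A\in\mathbb R^{n\times m}$, each solution of (1) satisfies (2). We write $N_s=N_s(m,k)$ for the least length of such a list.

Nothing is assumed about $B$, and $A$ may be chosen after the codes. Clearly $N_s$ is nonincreasing in $s$. For $k\ge2$ no list is $k$-universal, since for $n=k$ any $B$ of rank $k$ solves (1). So $k+1$ is the smallest meaningful value of $s$.

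**Problem 1.** Determine $N_s(m,k)$ for $k<s\le\min(2k,m)$.

The main theorem of Hillar and Sommer [2] gives the bound $k\binom mk^2$ under the spark condition. Table I compares it with later bounds and with ours.

| Dictionaries | Range | Number of codes | Source |
|---|---|---|---|
| spark condition | $k<m$ | at most $k\binom mk^2$ | [2] |
| spark condition | $k<m$ | at most $m(k-1)\binom mk+m$ | [3] |
| full column rank | $k<m$ | $O(m^3/(m-k)^2)$ | [4] |
| $(k+1)$-independent | $k=o(m/\log^2m)$ | at most $(1+o(1))m^2$ | Theorem 1 |
| $(k+1)$-independent | $k\to\infty$, $k=o(m)$ | at least $(1-o(1))m^2$ | Theorem 2 |
| $s$-independent, $k<s\le2k$, $(k,s)\ne(2,4)$ | $2\le k\le m^{1/6}$ | $\Theta(m^2/(s-k))$ | Theorem 3 |
| spark condition | $k=2$ | $\Theta(m^{3/2})$ | Theorem 3 |

*Table I. Lengths of universal lists. Throughout the paper, implied constants are absolute and logarithms are natural.*

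We state the upper bound first.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For all $1\le k<m$, we have $N_{k+1}\le Cm^3\log m/(m-k)$.*

*(b) If $\eta=(k\log^2m/m)^{1/4}\le c$, then $N_{k+1}\le(1+C\eta)m^2$.*

The lists in Theorem 1 serve all dictionaries with the spark condition. They also serve dictionaries with only $k+1$ rows. Theorem 2 shows that the coefficient of $m^2$ in (b) cannot be lowered. Theorem 3 gives, in particular, the exact order of growth in the original setting of [2] for every fixed $k\ge2$.

The closest earlier result is that of Garfinkle and Hillar [3]. They reduced the number of distinct supports in [2] to at most $m$, needed independence only on unions of two of those supports, and proved stability under noise. Each support still carries $(k-1)\binom mk+1$ codes, and they ask how many samples are necessary. Cohen and Gillis [4] obtained a polynomial bound for dictionaries of full column rank. It is better than Theorem 1(a) for those dictionaries, but does not cover overcomplete ones.

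The uniqueness theorem of [5] has additional nondegeneracy hypotheses. Sparsity $n-1$ was considered in [6], using samples on every support; see [4] for a correction. Guarantees for random codes and a fixed dictionary, such as [7], concern a different order of quantifiers.

Section II proves Theorem 1 from a counting lemma about subspaces. Section III states the optimality theorems, and Section IV proves them. Section V discusses the methods and their limits. Two lemmas in combinatorial matrix theory are proved in the Appendix.

## II. Universal uniqueness theorem

Write $[m]=\{1,\dots,m\}$, and let $e_j$ denote a standard basis vector. For $S\subseteq[m]$, let $A_S$ consist of the columns $A_j$ with $j\in S$, and put $U_S=\operatorname{Span}A_S$. We assume throughout that $k<s\le\min(2k,m)$.

A *normalized pair* consists of $A,B\in\mathbb R^{s\times m}$, with $A$ being $s$-independent, such that for some nonempty $J\subseteq[m]$:

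- $B_j=A_j$ for $j\notin J$;
- for $j\in J$, the column $B_j$ is not a multiple of any column of $A$.

We call the latter columns *new* and put $t=|J|$. The pair *fits* a list of codes if (1) holds for some $k$-sparse $b_i$.

Every list that is not $s$-universal is fitted by a normalized pair. Indeed, take a solution of (1) violating (2). Let $J$ consist of those $j$ for which no column of $B$ is a nonzero multiple of $A_j$. The columns of $A$ are pairwise nonparallel, so $J\ne\emptyset$, and after permuting and scaling we have $B_j=A_j$ off $J$. Any remaining column that is zero or parallel to a retained one can be removed from all codes $b_i$ and then overwritten by a new column. Finally, a generic linear map to $\mathbb R^s$ preserves the finitely many linear independences required.

The case $k=2$, $s=3$ shows the idea of the proof. The columns of $A$ are $m$ points of a projective plane, no three collinear. Each lies on $m-1$ of their connecting lines, whereas any other point lies on at most $m/2$. A new column therefore cannot do the work of a missing one. The general statement, proved in the Appendix, is as follows.

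**Lemma 1 (Main Lemma).** *Let $A$ be $(k+1)$-independent, and suppose $v$ is not a multiple of any column of $A$. Let $S$ be a uniformly random $k$-subset of $G\subseteq[m]$, where $|G|=g>k$. Then, for each $j\in G$,*

$$\Pr(v\in U_S)\le\frac{k}{2g-k},\qquad \Pr(v\in U_S\mid j\in S)\le\frac{k-1}{g-1}.$$

Given a normalized pair, call a $k$-set $S$ *deficient* if $U_S$ contains fewer than $|S\cap J|$ new columns. The only columns of $A$ in $U_S$ are those indexed by $S$. Thus, if $S$ is deficient, $U_S$ contains fewer than $k$ columns of $B$, and it is not contained in the span of any $k$ columns of $B$. Let $\rho_G$ be the fraction of $k$-subsets of $G$ that are deficient.

**Lemma 2.** *Put $\theta=(m-k)/(2m-k)$, and let $|G|=g>k$. Then*

$$\rho_{[m]}\ge\max\Big\{\frac{\theta k}{m},\ \frac{\theta^2tk}{m+tk}\Big\},\qquad \rho_G\ge|J\cap G|\,\frac kg\Big(1-\frac{2tk}{g}\Big).$$

*Proof.* For a random $k$-subset $S$ of $[m]$, put $Z=|S\cap J|$ and let $Z'$ count the new columns in $U_S$. With $x=tk/m$, Lemma 1 gives

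$$\mathbb E[Z\,\mathbf 1_{S\text{ deficient}}]\ge\mathbb E[Z-Z']\ge\theta x.$$

The first term of the maximum follows from $Z\le t$. The second follows from Cauchy–Schwarz and $\mathbb EZ^2\le x+x^2$.

Now draw $S$ from $G$ and condition on $j\in S$, where $j\in J\cap G$. Each other element of $J$ lies in $S$ with probability at most $k/g$. By Lemma 1, each new column lies in $U_S$ with probability at most $k/g$. So the event $\{S\cap J=\{j\},\ Z'=0\}$ has probability at least $(k/g)(1-2tk/g)$. These events are disjoint, and each implies that $S$ is deficient. ∎

Next we choose supports that detect these densities for all pairs at once. We use two known results.

- **Zero patterns** (Heintz; see [9]). A sequence of $r$ polynomials of degree at most $\Delta$ in $\nu$ variables has at most $(r\Delta+1)^\nu$ patterns of zero and nonzero values.
- **Relative deviations** (Vapnik; Anthony and Shawe-Taylor; see [10, Section 3]). Suppose a family of subsets of a finite probability space has at most $\Pi$ traces on any $2M$ points. With probability at least $1/2$, a sequence of $M$ independent draws meets every member, of probability $\rho$ say, at least $\rho M-2\sqrt{\rho M\log(8\Pi)}$ times.

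**Lemma 3.** *There is an absolute constant $C_0$ as follows. For $G\subseteq[m]$ with $|G|=g>k$ and any $M\ge1$, some list of $M$ $k$-subsets of $G$ has at least*

$$(1-\varepsilon)\rho_GM-C_0kg\log(mM)/\varepsilon$$

*deficient members, for every normalized pair with $t\le g$ and every $\varepsilon>0$.*

*Proof.* A generic projection to $\mathbb R^{k+1}$ preserves which new columns lie in which $U_S$. After projecting, $B_j\in U_S$ means $\det(A_S,B_j)=0$. The deficient members among $2M$ given subsets of $G$ are therefore determined by $t$, by $J\cap G$, and by the zero pattern of $2Mt$ determinants in at most $2(k+1)g$ variables. Hence

$$\Pi\le g\,2^g\big(2Mg(k+1)+1\big)^{2(k+1)g}.$$

Apply the relative deviation bound and the inequality $2\sqrt{xy}\le\varepsilon x+y/\varepsilon$. ∎

A list of codes is *generic* if each $a_i$ has a support $S_i$ of size $k$ and all the nonzero entries in the list are algebraically independent over $\mathbb Q$. Independent uniform draws from $[0,1]$ have this property almost surely. Given a solution of (1), let $T_i$ be the support of $b_i$ and set

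$$E_i=\{a\in\mathbb R^{S_i}: Aa\in\operatorname{Span}B_{T_i}\},\qquad \delta_i=k-\dim E_i.$$

We call $\delta_i$ the *defect* of the code. If $S_i$ is deficient, then $\delta_i\ge1$.

**Lemma 4.** *For a generic list, suppose the spaces $E_i$, $i\in I$, are defined over a field generated over $\mathbb Q$ by $\nu$ real numbers. Then $\sum_{i\in I}\delta_i\le\nu$. In particular, a normalized pair that fits the list has*

$$\sum_i\delta_i\le2sm\le4km.\tag{3}$$

*Proof.* Express each $a_i\in E_i$ in a basis defined over that field. The $k|I|$ algebraically independent entries then lie in a field generated by $\nu+\sum_{i\in I}(k-\delta_i)$ numbers, which gives the inequality. For (3), use all the entries of $A$ and $B$ as generators. ∎

**Lemma 5.** *For $1/(18m)\le\rho\le1$, there are $O(km\log m/\rho)$ supports such that every normalized pair fitting generic codes on them has $\rho_{[m]}<\rho$. Consequently, if $k\le m/2$ and $1\le\tau\le m/k$, then $O(m^2\log m/\tau)$ generic codes force $t<\tau$.*

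*Proof.* Use Lemma 3 with $G=[m]$, $\varepsilon=1/2$ and $M=\lceil C'km\log m/\rho\rceil$. If $C'$ is large and $\rho_{[m]}\ge\rho$, more than $4km$ supports are deficient, contradicting (3). For the second assertion, $\theta\ge1/3$, so $t\ge\tau$ implies $\rho_{[m]}\ge\tau k/(18m)$ by Lemma 2. ∎

*Proof of Theorem 1.* Take $s=k+1$. Part (a) follows from Lemmas 2 and 5 with $\rho=\theta k/m$.

For (b), put $\tau=(\log m)/\eta$ and $g_0=\lceil\sqrt{km}\rceil$. Partition $[m]$ into groups of sizes between $g_0$ and $2g_0$. Since $\sqrt{km}=\eta^2m/\log m$, each group size $g$ satisfies

$$\tau k/g\le\eta,\qquad g\log m\le4\eta^2m.\tag{4}$$

Our list has two parts. The first consists of the $O(\eta m^2)$ supports from Lemma 5 that force $t<\tau$. The second consists, for each group $G$, of $\lceil(1+C_1\eta)gm\rceil$ supports from Lemma 3. Here $C_1$ is a large constant, and $c$ is small enough that $C_1\eta\le1$. Place one code on each support so that the entire list is generic. Its length is $(1+O(\eta))m^2$.

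Suppose a normalized pair fits this list. Then $t<\tau$. Choose a group $G$ meeting $J$. Lemma 2 and (4) give $\rho_G\ge(1-2\eta)k/g$. By Lemma 3 with $\varepsilon=\eta$, the number of deficient supports chosen for $G$ is at least

$$(1-\eta)(1-2\eta)(1+C_1\eta)km-O(\eta km),$$

where the implied constant does not depend on $C_1$.

The corresponding spaces $E_i$ depend only on $A_G$ and on the lines spanned by the columns of $B$. Each such line in $\mathbb R^{k+1}$ is specified by $k$ numbers. Lemma 4 therefore bounds the same count by

$$km+(k+1)g=km+O(\eta km).$$

For large $C_1$ this is a contradiction. ∎

Even without the spark condition, almost all of the codes in (b) are recovered as well.

**Corollary 1.** *For the lists constructed above and any $(k+1)$-independent $A$, every solution of (1) has $b_i=PDa_i$ for all but at most $(k+1)m$ indices $i$.*

*Proof.* By Theorem 1 and a generic projection, we may assume $B=A\in\mathbb R^{(k+1)\times m}$. If $b_i\ne a_i$, then $T_i\not\subseteq S_i$, so $U_{S_i}\not\subseteq U_{T_i}$ and $\delta_i\ge1$. Apply Lemma 4 to the entries of $A$. ∎

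## III. Statements of optimality theorems

Our lower bounds hold for arbitrary lists. The codes need not be generic, and they may have fewer than $k$ nonzero entries.

**Theorem 2.** *Let $h$ be an integer with $1\le h\le k-2$, and suppose that $q=\lfloor(m-k)/(h+1)\rfloor\ge hk$. Then*

$$N_{k+1}>\frac{h(k-1-h)\,qm}{k}.$$

Taking $h=1$ gives $N_{k+1}=\Omega(m^2)$ for $3\le k\le m/3$. If both $k$ and $m/k$ tend to infinity, taking $h=\lfloor\min(k,m/k)^{1/3}\rfloor$ gives $N_{k+1}\ge(1-o(1))m^2$. Together with Theorem 1, this determines the asymptotics.

**Corollary 2.** *If $k\to\infty$ and $k=o(m/\log^2m)$, then $N_{k+1}(m,k)=(1+o(1))m^2$.*

The next theorem covers every level of independence up to the spark condition.

**Theorem 3.** *Let $2\le k<s\le2k$ and $m\ge k^6$. Then, with absolute implied constants,*

$$N_s(m,k)=\begin{cases}\Theta(m^{3/2})&\text{if }(k,s)=(2,4),\\[2pt] \Theta\big(m^2/(s-k)\big)&\text{otherwise.}\end{cases}$$

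Thus the best possible sample size in Theorem 1 of [2] is $\Theta(m^{3/2})$ for $k=2$ and $\Theta(m^2/k)$ for $3\le k\le m^{1/6}$.

## IV. Proofs of optimality theorems

In proving lower bounds, we may discard zero codes and keep only one of any set of proportional codes. The *degree* of $j\in[m]$ is the number of codes that are nonzero at $j$. The degrees sum to at most $kN$. Each construction replaces a few columns of low degree and then recodes the affected data. A *generic choice* of parameters means one outside a proper algebraic subset.

We use Rado's theorem [12] in the following form. Subspaces $\Lambda_1,\dots,\Lambda_w$ have linearly independent representatives if and only if every $r$ of them span a space of dimension at least $r$, for all $r$. In that case a generic choice of representatives is independent.

The following lemma is proved in the Appendix.

**Lemma 6.** *With $h,q$ as in Theorem 2, put $d=h(k-1-h)q$. There are $V\in\mathbb R^{(k-1)\times(m-1)}$ and $(k-1)$-sets $Q_1,\dots,Q_d\subseteq[m-1]$ such that:*

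*(i) every $k$ columns of $V$ have rank $k-1$;*

*(ii) the functions $V'\mapsto\det V'_{Q_i}$ vanish at $V$ and have linearly independent gradients there.*

*Proof of Theorem 2.* Suppose $N\le dm/k$. Some index, say $m$, has degree $d'\le d$. Let $a_1,\dots,a_{d'}$ be the codes using it, scaled to have last entry $1$.

For $V'$ near $V$, append two fixed generic rows to $V'$, and call the resulting columns $A_1,\dots,A_{m-1}\in\mathbb R^{k+1}$. For $\varepsilon\ne0$, set

$$A=(A_1,\dots,A_{m-1},\,e_{k+1}/\varepsilon),\qquad B=(A_1,\dots,A_{m-1},\,e_k).$$

At $V'=V$, property (i) and the choice of the two rows give three facts:

- $A$ is $(k+1)$-independent;
- each $(A_{Q_i},e_k)$ has rank $k$, since $V_{Q_i}$ has rank at least $k-2$;
- $e_k$ is parallel to no column of $A$.

These facts persist in a neighborhood of $V$ that does not depend on $\varepsilon$. Consider the polynomials

$$\Phi_i(V',\varepsilon)=\det\Big(A_{Q_i},\ e_k,\ e_{k+1}+\varepsilon\sum_{j<m}(a_i)_jA_j\Big),\qquad i\le d'.$$

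We have $\Phi_i(V',0)=\det V'_{Q_i}$. By (ii) and the implicit function theorem, for small $\varepsilon\ne0$ they all vanish at some $V'$ in that neighborhood.

The last column in the determinant is $\varepsilon Aa_i$. Hence $Aa_i$ lies in the span of the $k$ columns $(A_{Q_i},e_k)$ of $B$. All other codes can be kept unchanged. So (1) holds and (2) fails. ∎

For the upper bound in Theorem 3, we show that most codes on a repeated deficient support have large defect.

**Lemma 7.** *Suppose a normalized pair fits a generic list, and put $\sigma=s-k$. On each deficient support $S$, at most $2k\sigma$ codes have $\delta_i\le\sigma/(t+1)$.*

*Proof.* Let $I$ index these codes, and suppose it is nonempty. Then $t<\sigma$, since their defects are positive. Put $F_i=T_i\setminus(S\cup J)$. The space $U_S+\operatorname{Span}B_{T_i}$ has dimension at most $k+\delta_i<s$ and contains $k+|F_i|$ columns of $A$. Thus $|F_i|\le\delta_i\le\sigma/(t+1)$.

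Choose $I_0\subseteq I$ with $|I_0|\le t$ so that the restrictions $b_l|_J$, $l\in I_0$, span all the $b_i|_J$, $i\in I$. For each $i\in I$, some vector $b=b_i-\sum_{l\in I_0}\gamma_lb_l$ then vanishes on $J$. It satisfies $Ab=Bb\in U_S$ and has at most $\sigma$ nonzero entries outside $S$. By $s$-independence, it vanishes outside $S$. Therefore

$$F_i\subseteq F:=\bigcup_{l\in I_0}F_l\qquad\text{for all }i\in I.$$

Since $|S\cup F|\le s$, a change of basis in $\mathbb R^s$ turns the columns of $A_{S\cup F}$ into standard basis vectors. This does not alter the spaces $E_i$. For $i\in I$, they are now defined over the $st$ entries of the new columns. Lemma 4 gives $|I|\le st\le2k\sigma$. ∎

*Proof of Theorem 3, upper bounds.* By Theorem 1(a), we may assume throughout the proof of Theorem 3 that $m$ exceeds an absolute constant. Put

$$\sigma=s-k,\qquad\tau=\sigma\log m,\qquad g_0=\lceil4k\tau\rceil,\qquad\mu=4k\sigma.$$

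Start with the $O(m^2/\sigma)$ codes from Lemma 5 that force $t<\tau$. Partition $[m]$ into groups of sizes between $g_0$ and $2g_0$. For a group $G$ of size $g$, take $M_G=\lceil130gm/(\sigma\mu)\rceil$ supports from Lemma 3 and place $\mu$ codes on each. Make the whole list generic. Its length is $O(m^2/\sigma)$.

Suppose a normalized pair fits the list. Lemma 2 gives $\rho_G\ge|J\cap G|\,k/(2g)$. Also,

$$\frac{M_G}{g^2\log(mM_G)}=\Omega\Big(\frac{m}{k^2\sigma^3\log^2m}\Big),$$

which is large because $k^2\sigma^3\le m^{5/6}$. Lemma 3 with $\varepsilon=1/2$ therefore supplies at least $|J\cap G|\,kM_G/(8g)$ deficient supports in $G$.

Summing over the groups, these supports carry more than $16tkm/\sigma$ codes. By Lemma 7, at least half of those codes have defect greater than $\sigma/(2t)$. The total defect exceeds $4km$, contradicting (3).

For $(k,s)=(2,4)$, instead place $\mu=\lceil9\sqrt m\rceil$ generic codes on each edge of an $m$-cycle on $[m]$. Suppose a normalized pair fits them. By 4-independence, a new column lies in $U_S$ for at most one edge $S$. Since $\sum_S|S\cap J|=2t$ and the nondeficient edges contribute at most $t$, at least $t/2$ edges are deficient. Thus (3) gives $\mu t\le16m$.

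Fix a deficient edge $S$. Each code on $S$ has $T_i\cap J\ne\emptyset$. Otherwise 4-independence would give $b_i=a_i$, whose support meets $J$. At most $4t$ of these codes have $T_i\subseteq S\cup J$, by Lemma 4 in a basis containing $A_S$.

The others have $T_i=\{j,p\}$ with $j\in J$ and $p\notin S\cup J$. For each $j$ there is at most one such $p$, because $A_p$ lies in $U_S+\mathbb RB_j$, a space of dimension at most three. Each pair $\{j,p\}$ serves at most one code, since the images of two would span $U_S$. Hence $\mu\le5t$ and $\mu^2\le80m$, a contradiction. ∎

*Proof of Theorem 3, lower bound for $k\ge10$.* Put

$$\sigma=s-k,\quad u=\lceil\sigma/2\rceil+3,\quad\beta=u+\sigma,\quad L=\lfloor(s-2)/\beta\rfloor,\quad d=\lfloor m/4\rfloor.$$

Then $u\le k-2$ and $\beta\le\min(s-2,5\sigma)$, so $L=\Omega(k/\sigma)$. It suffices to show that no list with $N\le Ldm/(2k)$ is $s$-universal.

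The two indices of least degree, say $m-1$ and $m$, occur in at most $Ld$ codes. Label those codes $a_{\ell,i}$ with distinct pairs $(\ell,i)\in[L]\times[d]$.

Choose $u$-sets $Q_1,\dots,Q_d\subseteq\{s-1,\dots,m-2\}$ so that any two share at most one element and each has two elements belonging to no other. To do so, take a prime $p\in[\sqrt m,2\sqrt m]$, and use graphs of distinct affine functions $[u-2]\to\mathbb Z_p$ for the other $u-2$ elements. There is room because $2d+kp+s\le m$. Any $r\ge3$ of these sets cover at least

$$2r+3(u-2)-3\ge r+\beta\tag{5}$$

elements.

Let $H=\{s-1,\dots,m\}$. Choose generic $\xi_{\ell,i}\in\mathbb R^H$ supported on $Q_i$, and put $K_\ell=\operatorname{Span}\{\xi_{\ell,1},\dots,\xi_{\ell,d}\}$. The unshared coordinates show that $\dim K_\ell=d$ and that $K_\ell\cap K_{\ell'}=0$ for $\ell\ne\ell'$.

If $W\subseteq H$ and $|W|\le\beta+2$, then (5) and the deficiency form of Hall's theorem give distinct representatives for all but two of the sets $Q_i\setminus W$. So the restrictions of $\xi_{\ell,1},\dots,\xi_{\ell,d}$ to $H\setminus W$ have rank at least $d-2$. Thus $\dim(K_\ell\cap\mathbb R^W)\le2$, or equivalently

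$$\dim(K_\ell^\perp|_W)\ge|W|-2.\tag{6}$$

Form a matrix $X$ with $s-2$ rows and with columns indexed by $H$. Select $L$ disjoint blocks of $\beta$ rows. Choose the rows of block $\ell$ generically in $K_\ell^\perp$, and any remaining rows generically in $\mathbb R^H$.

Every $w\times(w+2)$ submatrix of $X$ has rank $w$, by Rado's theorem. Indeed, for $r$ rows in one block, apply (6) to $r+2$ of the columns. For any other set of rows, the subspaces from which they were chosen sum to $\mathbb R^H$. It follows that every $s$ columns of $(\mathrm{Id}\ X)$ have rank $s-2$. Appending two generic rows gives an $s$-independent $A\in\mathbb R^{s\times m}$.

Now perturb $X$ so that each row of $(\mathrm{Id}\ X)$ in block $\ell$ is orthogonal to all the vectors $\varepsilon a_{\ell,i}-\xi_{\ell,i}$. For each row of $X$ this is a linear system, which at $\varepsilon=0$ has independent equations and is already satisfied. So it has a nearby solution for small $\varepsilon\ne0$, and $A$ remains $s$-independent.

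The vector $A(\varepsilon a_{\ell,i}-\xi_{\ell,i})$ vanishes on block $\ell$. It is therefore a combination of $e_{s-1}$, $e_s$ and the $s-2-\beta$ columns $A_r$ with $r\le s-2$ outside that block. Hence $Aa_{\ell,i}$ uses at most $u+2+(s-2-\beta)=k$ columns of

$$B=(A_1,\dots,A_{m-2},e_{s-1},e_s).$$

The other codes are unchanged. No column of $A$ is parallel to $e_s$, so (2) fails. ∎

*Proof of Theorem 3, lower bounds for $2\le k\le9$.* At least $m/2$ indices have degree at most $d=\lceil2kN/m\rceil$. Suppose $2ktd\le m$. We can greedily choose a set $J$ of $t$ such indices that no code meets twice, since each choice excludes at most $kd$ indices.

Let $I$ index the codes meeting $J$, so $|I|\le td$. There is room for disjoint $(k-1)$-sets $Q_i$, $i\in I$, that avoid $J$ and the supports of all these codes. Let $z_i$ be the indicator vector of $Q_i$, and choose generic scalars $\lambda_i$.

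*Case 1: $(k,s)\ne(2,4)$.* Here $s\le\min(2k,3k-3)$. Take $t=2k+1$, which is permitted if $N\le c'm^2$ for a small constant $c'$. Identify $J$ with $\mathbb Z_t$, and set

$$v_j=\frac12\sum_{r=0}^{t-1}(-1)^re_{j+r},\qquad\text{so that}\qquad v_j+v_{j+1}=e_j.$$

For each $i\in I$ such that $a_i$ has exactly $k$ nonzero entries, put $x_i=a_i-z_i-\lambda_iv_0$. Let $A$ be a matrix whose kernel is spanned by these $x_i$. Set $B_j=Av_j$ on $J$ and $B_j=A_j$ elsewhere.

These codes satisfy $Aa_i=Az_i+\lambda_iB_0$. Sparser codes meeting $J$ can use $A_j=B_j+B_{j+1}$. So (1) holds.

To check $s$-independence, consider $\sum\gamma_ix_i$ with $r\ge1$ nonzero coefficients. It has $(k-1)r$ nonzero entries on the sets $Q_i$, which is at least $3k-2$ if $r\ge4$. For $r\le3$ there are three possibilities.

- If $\sum\gamma_i\lambda_i\ne0$, there are at least $t-r$ further nonzero entries on $J$. The total is at least $2k+1$.
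- If $\sum\gamma_i\lambda_i=0$ and $r=2$, the ratio of the coefficients is generic. Then $\sum\gamma_ia_i$ has at least $k$ nonzero entries, and the total is at least $3k-2$.
- If $\sum\gamma_i\lambda_i=0$ and $r=3$, then $\sum\gamma_ia_i\ne0$. Indeed, three pairwise nonproportional codes have at most one relation up to scale, and it is not orthogonal to the generic vector $(\lambda_i)$. The total is again at least $3k-2$.

Thus $A$ is $s$-independent. Moreover, every vector $v_0+\sum\gamma_ix_i$ has at least two nonzero entries. For $r\ge2$ they lie on the sets $Q_i$. For $r\le1$, either $v_0$ survives with a nonzero coefficient, or the vector is a nonzero multiple of $a_i-z_i$. So $B_0$ is not a multiple of a column of $A$, and $N_s=\Omega(m^2)$.

*Case 2: $(k,s)=(2,4)$.* Take $t=d$, which is permitted if $N\le c'm^{3/2}$. Give each $i\in I$ a label in $J$, so that codes meeting the same element of $J$ get distinct labels and a multiple of $e_j$ gets label $j$.

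Put $x_i=\lambda_ia_i-z_i$. Let $\ker A$ consist of all $\sum\gamma_ix_i$ whose coefficients sum to zero within each label. For $j\in J$, let $B_j$ be the common value of $Ax_i$ over the codes labeled $j$, or zero if there are none. Set $B_j=A_j$ elsewhere. A code labeled $j$ has $\lambda_iAa_i=B_j+Az_i$, so (1) holds.

A kernel vector with $r$ nonzero coefficients has $r$ nonzero entries on the sets $Q_i$. We claim it has at least five in all.

If just one label occurs, there are $r\ge2$ further nonzero entries on $J$, which settles $r\ge3$. For $r=2$, one of the two codes has an entry outside $J$, and that entry survives by genericity. If several labels occur, only $r=4$ needs checking. In that case $\lambda_1a_1-\lambda_2a_2$ and $\lambda_3a_3-\lambda_4a_4$ are not proportional, because each has two nonzero entries on $J$ with independently generic ratios.

Hence $A$ is 4-independent. Each $B_j$ with $j\in J$ is zero or the image of a vector with two or three nonzero entries. It is therefore not a nonzero multiple of a column of $A$, and $N_4(m,2)=\Omega(m^{3/2})$. ∎

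## V. Discussion

The constant in Corollary 2 has a simple meaning. A dictionary in $\mathbb R^{k+1}$ has $km$ parameters up to scaling. When $k$ is large, nearly all of them can be spent on hiding a single column. Each column must then appear in about $km$ codes. Since a code uses at most $k$ columns, about $m^2$ codes are needed.

*Remarks on the methods:* Counting incidences between columns and the spans of supports follows [2] and [3]. The parameter count in Lemma 4 is standard in rigidity theory, which was applied to dictionary learning in [8]. Zero patterns were used to count representable matroids in [9] and [11]. Lemma 6 is in the spirit of Nelson's heuristic [11] that a representation can accommodate about one vanishing minor per parameter.

*Scope of the results:* Our lower bounds use dictionaries tailored to the codes. They do not preclude recovering a typical dictionary from fewer samples. Our upper bounds concern exact data and provide no algorithm. Apart from the cycle used for $k=2$, the supports come from a probabilistic argument. We have not determined the leading constant for bounded $k\ge2$ or for $s>k+1$, nor the full range of $k$ in which Theorem 3 holds.

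## Appendix: Combinatorial matrix theory

*Proof of Lemma 1.* Call a $k$-set $S\subseteq G$ *marked* if $v\in U_S$. Call two $k$-sets *adjacent* if their union has $k+1$ elements.

If $S$ is marked, the expansion of $v$ in $A_S$ uses at least two indices. An adjacent set omitting one of these is unmarked, because the columns indexed by the union are independent. Thus $S$ has at least $2(g-k)$ unmarked neighbors.

If $S'$ is unmarked, each $(k-1)$-subset $K\subset S'$ lies in at most one marked set, since two would give $v\in U_K\subseteq U_{S'}$. Thus $S'$ has at most $k$ marked neighbors.

The fraction $p$ of marked sets therefore satisfies $2(g-k)p\le k(1-p)$, which is the first bound. Among the sets containing $j$, the same count gives $(g-k)p\le(k-1)(1-p)$, which is the second. ∎

*Proof of Lemma 6.* We take $V=(\mathrm{Id}\ X)$ with $X\in\mathbb R^{(k-1)\times(m-k)}$. Call rows $1,\dots,h$ of $X$ *free* and the other rows *tied*. Index $(h+1)q$ of its columns by $(\alpha,x)\in\{0,\dots,h\}\times\mathbb Z_q$, and call the rest *spare*. For each tied row $r$ and each $\alpha\ge1$, set

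$$X_{r,(\alpha,x)}=X_{r,(0,x+\alpha r)}\,\frac{X_{\alpha,(\alpha,x)}}{X_{\alpha,(0,x+\alpha r)}}.\tag{7}$$

Choose all other entries algebraically independent, so that they may be treated as indeterminates.

The $d$ equations (7) say that certain $2\times2$ minors of $X$ vanish. Up to sign these are maximal minors of $V$, and they define the sets $Q_i$. The entry on the left of (7) occurs in just one of these minors, with nonzero cofactor. This proves (ii).

For (i), we show by induction on $w$ that every $w\times(w+1)$ submatrix of $X$ has rank $w$. The case $w=0$ is trivial. Let $W$ be the column set of the submatrix.

An indeterminate in a spare column occurs nowhere else in $X$. The same holds for one in a free row $\alpha'$ and a column $(\alpha,x)$ with $\alpha\notin\{0,\alpha'\}$. If the submatrix contains such an entry, delete its row and column and apply induction. The resulting nonzero minor is, up to sign, the coefficient of that indeterminate in a $w\times w$ minor, so we are done. We are also done if all columns have $\alpha=0$, since the entries are then distinct indeterminates.

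In the remaining case the submatrix has at most one free row. If it has one, say row $\alpha$, then all its columns have first coordinate $0$ or $\alpha$. Specialize every indeterminate in the free rows of $X$ to $1$. The free row, if present, becomes the all-ones vector. A tied row $r$ becomes an arbitrary element of the space $\Lambda_r$ of functions on $W$ that are constant on the level sets of $x+\alpha r$. Two distinct columns share a level set for at most one $r$, because $q\ge hk$.

Let $R$ be a set of at least two tied rows of the submatrix, and let $\omega\ne0$ be orthogonal to $\sum_{r\in R}\Lambda_r$. Then $\omega$ sums to zero on each of the corresponding level sets. So each point of its support has, for each $r\in R$, a partner in the support, and these partners are distinct.

Suppose the support had at most $|R|+1$ points. Each point would then have exactly one partner per row, and any two points would be partners with opposite values. This is impossible for three or more points. Since $|W|\ge|R|+1$, we conclude that

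$$\dim\sum_{r\in R}\Lambda_r\ge|R|+1.$$

A single tied row has $\dim\Lambda_r\ge1$. If the free row is also present, then $|W|\ge3$ and level sets have at most two points, so $\dim\Lambda_r\ge2$. Rado's condition therefore holds for the spaces $\Lambda_r$, together with the all-ones line when the free row is present. Some specialization has rank $w$, and hence so does the submatrix. ∎

## References

[1] B. A. Olshausen and D. J. Field, "Emergence of simple-cell receptive field properties by learning a sparse code for natural images," *Nature*, vol. 381, 1996.

[2] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1106.3616.

[3] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1606.06997.

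[4] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, pp. 518–536, 2019.

[5] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

[6] P. Georgiev, F. Theis, and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Netw.*, vol. 16, pp. 992–996, 2005.

[7] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *Proc. COLT*, 2012. arXiv:1206.5882.

[8] M. Sitharam, M. Tarifi, and M. Wang, "Combinatorial rigidity of incidence systems and application to dictionary learning," arXiv:1603.04109.

[9] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, pp. 717–735, 2001.

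[10] C. Cortes, S. Greenberg, and M. Mohri, "Relative deviation learning bounds and generalization with unbounded loss functions," *Ann. Math. Artif. Intell.*, vol. 85, 2019. arXiv:1310.5796.

[11] P. Nelson, "Almost all matroids are nonrepresentable," *Bull. Lond. Math. Soc.*, vol. 50, 2018. arXiv:1605.04288.

[12] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.
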